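\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ii}{\mathrm{int}}
\newcommand{\ee}{\mathrm{ext}}
\newcommand{\ek}{\mathbf{e}_k}
\newcommand{\Av}{\operatorname{Av}}

\title{From the 3D-Cable Model to One Dimension: a Classification of the Limits of Thin Cells with Uniform Cable Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cable equation describes a thin cell through its membrane area, volume and axial resistances, and ignores the rest of its shape. We determine what the rest of the shape can do. We use the 3D-cable model, in which a capacitive membrane separates two ohmic media of fixed conductivity, and consider all sequences of thin cells of spherical topology whose cable parameters converge to those of a uniform cable. We prove that a nonnegative self-adjoint operator is the strong resolvent limit of such a sequence if and only if its quadratic form is bounded by that of the cable operator. The limit need not be local, and need not obey a maximum principle. It governs the membrane potential on bounded time intervals, for globally Lipschitz channel kinetics and data that depend only on the axial coordinate. The cells we construct have highly folded cross-sections. We also characterize the subsequential limits of the passive response, which may have memory, and show that the cable model holds in the norm resolvent sense exactly when the eigenvalues converge to those of the cable. The results hold both in an insulated tube and in an unbounded bath.
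\end{abstract}

\section{Introduction}

Most quantitative reasoning about nerve and muscle fibers rests on the cable equation \cite{HH,Koch}. A real cell is three dimensional, and its membrane is often intricately folded. To replace it by a cable, one must accept the following:
\begin{itemize}
\item The shape of a thin cell matters only through a few quantities per unit length, such as membrane area and axial resistance.
\item The extracellular medium acts as a ground, or at most as a second one dimensional conductor.
\item Changes in ionic concentration can be ignored.
\end{itemize}
Mori \cite{Mori} examined these assumptions by means of a hierarchy of models. Formal asymptotics lead from the equations of electrodiffusion, through an electroneutral model, to a 3D-cable model with constant concentrations. A thin-domain calculation then gives the cable equation for a cylindrical cell. He observed that the cross-section of the cylinder need not be a disc, and regarded the derivation as a step toward a full study of when the cable model is valid. The first two assumptions above enter only in the last step of this hierarchy, and that step is our subject.

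Earlier work on such reductions starts from a prescribed geometry. Rall \cite{Rall2} analyzed the passive circular cylinder. Jerez-Hanckes, Pettersson and Rybalko \cite{JPR} derived a nonlinear cable equation for a periodically myelinated axon. Periodic tissue leads to the bidomain equations \cite{NK,PSC} or, in another scaling, to an equation with memory \cite{AABG}. For a fixed smooth cell, Matano and Mori \cite{MM} proved pointwise bounds on the membrane potential, and pointed out that the 3D-cable model does not in general obey the maximum principle. These results leave open which equations can appear in the limit when the shape is unrestricted.

Our first aim is to answer this question for thin cells. We consider every sequence of thin cells whose membrane area, volumes and axial resistances are asymptotically distributed as in a uniform cable. Cable theory assigns to all of them the same operator $\Li_c=-G\,\partial_Z^2$. We prove that the self-adjoint operators which actually arise as strong resolvent limits are exactly those with
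\begin{equation}\label{interval}
0\le \Li\le \Li_c .
\end{equation}
The cable parameters thus determine a sharp upper bound on the limit, and impose no other constraint. A single cell with a uniform membrane may behave as a network with inhibitory couplings. A passive cell may deliver a stimulus to its far end with reversed sign and arbitrarily large gain, while its middle stays at rest. This is so even for a cell that lies alone in an unbounded bath. These dynamical statements concern bounded time intervals, globally Lipschitz kinetics and data that depend only on the axial coordinate, and the cells that realize them are highly folded.

Our second aim is to complete the picture on either side of (\ref{interval}). A sequence of cells need not have a limiting operator. Its passive response always has subsequential limits, however, and we characterize all of them. In the other direction, we show that the cable model is valid uniformly over all stimuli, in the sense of norm resolvent convergence, exactly when the time constants of the cell converge to those of the cable.

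The form of our question comes from homogenization theory. Limits of scalar conduction energies retain the maximum principle \cite{Mosco}. Camar-Eddine and Seppecher showed that, in three dimensions and with unrestricted coefficients, this is essentially the only constraint \cite{CS1}, whereas elastic energies can approximate any nonnegative lower semicontinuous quadratic form that vanishes on rigid motions \cite{CS2}. We borrow their strategy of reducing to finite rank interactions and realizing these with thin connections. Our problem is scalar, the two conductivities are fixed, and the available volume is prescribed, so a different mechanism is needed. It is a bundle of fibers indexed by a lattice $\mathbb{Z}^r$, whose extracellular sleeves are cut and reconnected according to translations of the lattice. This places membranes in series, as in the electric organ of a fish. The bundle acts as an ideal transformer with arbitrary integer ratios, and its wiring takes up a vanishing fraction of the volume. For this reason the whole interval (\ref{interval}) is attained.

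\section{3D-Cable Model}

Let $D$ be the open unit disc and $T_\delta=(0,1)\times\delta D$, with coordinates $(Z,X_1,X_2)$. A \emph{cell} is a Lipschitz domain $\Omega^\ii$ whose closure lies in $T_\delta$ and is homeomorphic to a closed ball. Its boundary $\Gamma$ is the membrane, with outward normal $\mathbf{n}$. We consider two environments. In the \emph{tube}, $\Omega^\ee=T_\delta\setminus\overline{\Omega^\ii}$ and $\partial T_\delta$ is insulated. In the \emph{bath}, $\Omega^\ee=\mathbb{R}^3\setminus\overline{\Omega^\ii}$ and the potential vanishes at infinity.

The potential $\Phi$ and the membrane potential $v=[\Phi]=\Phi^\ii-\Phi^\ee$ satisfy
\begin{align}
\Delta\Phi&=0 &&\text{in }\Omega^\ii\cup\Omega^\ee,\label{m1}\\
-\sigma^\ii\partial_{\mathbf{n}}\Phi^\ii=-\sigma^\ee\partial_{\mathbf{n}}\Phi^\ee
&=\alpha\big(\partial_tv+I_{\rm ion}(v,\eta)-I_{\rm stim}\big) &&\text{on }\Gamma,\\
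\partial_t\eta&=\Theta(v,\eta)&&\text{on }\Gamma.\label{m3}
\end{align}
Here $\sigma^\ii,\sigma^\ee$ are fixed positive constants, $\eta$ is a vector of gating variables, and $\alpha=|\Omega^\ii|/|\Gamma|$. This is the simplified 3D-cable model of \cite[Section 8.2]{Mori}, with the capacitance absorbed into the unit of time. As in \cite[Section 3]{Mori}, setting $\alpha$ equal to the volume to surface ratio means that the unit of length is the electrotonic length. A cell of length $L$ reduces to one of length $1$ upon dividing both conductivities by $L^2$.

Let $\mu$ be the area measure on $\Gamma$ divided by $|\Gamma|$. Norms and inner products on $\Gamma$ are those of $L^2(\mu)$. Define
\begin{equation}
\En^k(\Phi)=\frac{\sigma^k}{|\Omega^\ii|}\int_{\Omega^k}|\nabla\Phi|^2\,dV\quad(k=\ii,\ee),\qquad
\En=\En^\ii+\En^\ee,
\end{equation}
and $\fa(v)=\min\{\En(\Phi):[\Phi]=v\}$. By the trace and Poincar\'e inequalities, $(\fa(v)+\norm{v}^2)^{1/2}$ is an equivalent norm on $H^{1/2}(\Gamma)$. Hence $\fa$ is the closed form of a nonnegative self-adjoint operator $\Li$ with compact resolvent, the \emph{operator of the cell}. Green's identity turns (\ref{m1})--(\ref{m3}) into
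\begin{equation}\label{evol}
\partial_tv+\Li v+I_{\rm ion}(v,\eta)=I_{\rm stim},\qquad \partial_t\eta=\Theta(v,\eta).
\end{equation}
The geometry enters only through $\Li$.

\section{Thin Cells and Their Limits}

\subsection{Cable Parameters}

For the tube, fix a ratio $\kappa\in(0,\infty)$ of extracellular to intracellular volume. For the bath, put $\kappa=\infty$. Let
\begin{equation}
g^\ii=\sigma^\ii,\qquad g^\ee=\kappa\sigma^\ee,\qquad \frac1G=\frac1{g^\ii}+\frac1{g^\ee}.
\end{equation}
We call a sequence of cells $\Omega^\ii_n\subset T_{\delta_n}$ \emph{cable-like} if the following hold for all $0<a<b<1$.
\begin{itemize}
\item[(C1)] The cells are thin: $\delta_n\to0$.
\item[(C2)] Membrane area is uniformly distributed: $\mu_n\{a<Z<b\}\to b-a$.
\item[(C3)] Volume is uniformly distributed: $|\Omega_n^k\cap\{a<Z<b\}|/|\Omega_n^\ii|$ tends to $b-a$ for $k=\ii$, and to $\kappa(b-a)$ for $k=\ee$.
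\item[(C4)] The axial conductances are those of straight conductors: for $k=\ii,\ee$,
\[
\min\{\En^k_n(\Phi):\ \Phi=0\text{ for }Z<a,\ \ \Phi=1\text{ for }Z>b\}\to \frac{g^k}{b-a}.
\]
\end{itemize}
In the bath, the conditions with $k=\ee$ are omitted.

These conditions fix every geometric quantity that appears in the cable model. The \emph{cable operator} on $\Hi=L^2(0,1)$ is $\Li_c=-G\partial_Z^2$ with Neumann conditions. Its form is $\fa_c(h)=G\int_0^1|h'|^2dZ$ on $H^1(0,1)$, and its eigenvalues are $G\pi^2j^2$, $j\ge0$. For concentric cylinders $\kappa=(r^\ee/r^\ii)^2-1$, and $\pi G$ is the coefficient $G^{\rm eff}$ of \cite[Section 8.3]{Mori}. For a nonnegative self-adjoint operator $\Li$ on $\Hi$, we write $\Li\le\Li_c$ if every $h\in H^1(0,1)$ lies in the form domain of $\Li$ and $\norm{\Li^{1/2}h}^2\le\fa_c(h)$.

We next compare functions on $(0,1)$ with functions on $\Gamma_n$. Order the points of $\Gamma_n$ by $Z$, breaking ties by $X_1$, and let $\zeta_n$ be the fraction of the membrane area that precedes a given point. Lines have zero area, so $\zeta_n$ carries $\mu_n$ to Lebesgue measure. Thus
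\[
J_nf=f\circ\zeta_n
\]
is an isometry of $\Hi$ into $L^2(\mu_n)$. Condition (C2) gives $\sup_{\Gamma_n}|\zeta_n-Z|\to0$, and therefore
\begin{equation}\label{JZ}
\norm{J_nf-f\circ Z}\to0\quad\text{for every bounded piecewise continuous }f.
\end{equation}
Let $\Li_n$ be the operator of the $n$-th cell. We write $\Li_n\to\Li$ if
\begin{equation}\label{conv}
\norm{(1+\Li_n)^{-1}J_nf-J_n(1+\Li)^{-1}f}\to0\quad\text{for all }f\in\Hi.
\end{equation}
This is strong resolvent convergence on varying spaces \cite{Trotter,KuS}. It says that the steady response of a passive cell to an axially varying stimulus converges in mean square over the whole membrane. No average over the cross-section is taken.

\subsection{Statement of Results}

Each of the following theorems holds in the tube, for any $\kappa\in(0,\infty)$, and in the bath.

\begin{theorem}\label{main}
Let $\Li$ be a nonnegative self-adjoint operator on $\Hi$. There is a cable-like sequence of cells with $\Li_n\to\Li$ if and only if $\Li\le\Li_c$.
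\end{theorem}

The cells in Theorem \ref{main} do not depend on the channels placed in their membranes. The limit governs the nonlinear dynamics in the following sense.

\begin{theorem}\label{dyn}
Suppose that $\Li_n\to\Li$ and that $I_{\rm ion}$ and $\Theta$ are globally Lipschitz. Let $T<\infty$, and let $(v,\eta)$ be the mild solution of (\ref{evol}) on $(0,1)$ with square integrable initial data and $I_{\rm stim}\in L^1(0,T;\Hi)$. Let $(v_n,\eta_n)$ be the solution on the $n$-th cell, with data that differ by $o(1)$, in the corresponding norms, from the images of these data under $J_n$. Then
\[
\sup_{0\le t\le T}\big(\norm{v_n(t)-J_nv(t)}+\norm{\eta_n(t)-J_n\eta(t)}\big)\to0.
\]
\end{theorem}

The Hodgkin--Huxley and FitzHugh--Nagumo kinetics satisfy the hypothesis once they are cut off outside a bounded range of the variables.

For a general sequence there may be no limiting operator. For the passive membrane $I_{\rm ion}=v$, the cross-sectional average of the response to an initial potential $f$ is $e^{-t}\mathcal{S}_n(t)f$, where $\mathcal{S}_n(t)=J_n^*e^{-t\Li_n}J_n$.

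\begin{theorem}\label{memory}
Every cable-like sequence has a subsequence along which $\mathcal{S}_n(t)$ converges in the weak operator topology for all $t\ge0$. A family $\mathcal{S}(t)$ is such a limit for some cable-like sequence if and only if
\[
\mathcal{S}(t)=\int_{[0,\infty)}e^{-t\lambda}\,\mathcal{M}(d\lambda),
\]
where $\mathcal{M}$ is a measure with values in the nonnegative operators on $\Hi$, $\mathcal{M}([0,\infty))$ is the identity, and
\begin{equation}\label{moment}
\int\lambda\,\ip{\mathcal{M}(d\lambda)h}{h}\le\fa_c(h)\quad\text{for all }h\in H^1(0,1).
\end{equation}
\end{theorem}

Such a family need not be a semigroup, so the limit may have memory. Finally, let $0=\lambda_0^n\le\lambda_1^n\le\cdots$ be the eigenvalues of $\Li_n$. The numbers $(1+\lambda_j^n)^{-1}$ are the time constants of the passive cell \cite{Rall1}.

\begin{theorem}\label{valid}
For a cable-like sequence,
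\[
\norm{(1+\Li_n)^{-1}-J_n(1+\Li_c)^{-1}J_n^*}\to0
\]
in operator norm if and only if $\lambda_j^n\to G\pi^2j^2$ for every $j$.
\end{theorem}

\subsection{Examples}

\emph{Dispersion relations.} The operator that multiplies $\cos(\pi jZ)$ by $d_j$ is a limit for any choice of numbers $0\le d_j\le G\pi^2j^2$.

\emph{Networks.} Every bounded operator with $\Li1=0$ and $0\le\Li\le G\pi^2$ satisfies (\ref{interval}). In particular, let $A$ be a positive semidefinite matrix with zero row sums and norm at most $G\pi^2$, acting on the averages over equal subintervals of $(0,1)$. For data that are constant on these subintervals, a single cell reproduces the network
\[
\dot v_i=-\sum_jA_{ij}v_j-I_{\rm ion}(v_i,\eta_i)+I_{{\rm stim},i},\qquad\dot\eta_i=\Theta(v_i,\eta_i),
\]
in the sense of Theorem \ref{dyn}. The off-diagonal couplings may have either sign. The bound on the norm only requires the cell to be electrotonically short enough.

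\emph{Inversion and gain.} Let $b=1$ on $(0,\frac13)$, $b=0$ on $(\frac13,\frac23)$ and $b=-1$ on $(\frac23,1)$, except on two disjoint subintervals of $(\frac23,1)$ of length $\epsilon$, where $b=-1\pm(6\epsilon)^{-1/2}$ respectively. Then $b$ has mean zero and norm one, so $\Li=G\pi^2\ip{\cdot}{b}b$ is a limit. Take $I_{\rm ion}=v$ and $I_{\rm stim}=0$, and let $v(0)$ be the indicator function of $(0,\frac13)$. The solution is
\[
v(t)=e^{-t}\Big(v(0)-\tfrac13\big(1-e^{-G\pi^2t}\big)\,b\Big).
\]
The middle third stays at rest. At any given $t>0$, the last third contains potentials of both signs that are as large as we please if $\epsilon$ is small. In particular, pointwise bounds such as those of \cite{MM} cannot be made to depend on the cable parameters alone.

Inversion is due to extracellular resistance. If one imposes $\Phi^\ee\equiv0$, then $\fa(|v|)\le\fa(v)$, so the resolvents preserve positivity, and so does every limit (\ref{conv}). Theorem \ref{main} for the bath therefore shows that thinness and unlimited extracellular volume together do not justify the isopotential assumption.

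\section{Cable Operator as an Upper Bound}\label{upper}

We first note that (\ref{conv}) implies
\begin{equation}\label{calc}
\norm{\varphi(\Li_n)J_nf-J_n\varphi(\Li)f}\to0\quad\text{for all }f\in\Hi,\ \varphi\in C([0,\infty]).
\end{equation}
Indeed, iterating (\ref{conv}) gives this for polynomials in $(1+\lambda)^{-1}$, and these are uniformly dense in $C([0,\infty])$.

\begin{lemma}\label{ub}
For a cable-like sequence and $h\in C^1([0,1])$, we have $\limsup\fa_n(h\circ Z)\le\fa_c(h)$.
\end{lemma}

\begin{proof}
Set
\begin{equation}\label{split}
u=\frac{G}{g^\ii}\,h,\qquad w=-\frac{G}{g^\ee}\,h,
\end{equation}
so that $u-w=h$. Take $\Phi^\ii=u(Z)$ and $\Phi^\ee=w(Z)$. By (C3),
\[
\En_n(\Phi)\to\int_0^1\big(g^\ii|u'|^2+g^\ee|w'|^2\big)dZ=\fa_c(h).
\]
In the bath we have $w=0$, and the second term is absent.
\end{proof}

Suppose that $\Li_n\to\Li$, and let $\varphi_k(\lambda)=\min(\lambda,k)$. For $h\in C^1([0,1])$, (\ref{calc}), (\ref{JZ}) and Lemma \ref{ub} give
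\begin{equation}\label{trunc}
\ip{\varphi_k(\Li)h}{h}=\lim_n\ip{\varphi_k(\Li_n)(h\circ Z)}{h\circ Z}\le\fa_c(h).
\end{equation}
The inequality between the outer terms extends to $H^1(0,1)$ by density. Letting $k\to\infty$ proves the ``only if'' part of Theorem \ref{main}. The next three sections prove the converse.

\section{Construction of the Cells}\label{constr}

In this section and the next, $\kappa$ is finite, and $G$ and $\Li_c$ are those of the tube. Let $\Hi_0\subset\Hi$ be the functions of mean zero, $\Pi$ the orthogonal projection onto $\Hi_0$, and $\mathcal{K}_c$ the inverse of $\Li_c$ on $\Hi_0$.

Fix an integer $r\ge1$, a number $\gamma>0$, and a step function $s=(s^1,\dots,s^r):(0,1)\to\mathbb{Z}^r$ with finitely many jumps. Let $\Li_*$ be the self-adjoint operator that vanishes on constants and whose inverse on $\Hi_0$ is
\begin{equation}\label{Kstar}
\mathcal{K}_*=\mathcal{K}_c+\frac1\gamma\sum_{k=1}^r\ip{\cdot}{\Pi s^k}\,\Pi s^k.
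\end{equation}
Subtracting a constant vector from $s$ does not change $\Li_*$, so we assume that $s=0$ near $Z=0$.

\begin{proposition}\label{key}
There is a sequence of cells, cable-like in the tube, whose operators converge to $\Li_*$. The operators of the same cells in the bath also converge to $\Li_*$.
\end{proposition}

The idea is as follows. The cell is a bundle of fibers indexed by points $x\in\mathbb{Z}^r$. The extracellular space consists of channels indexed by $y\in\mathbb{Z}^r$, and neighboring channels are joined by resistors. At position $Z$, fiber $x$ is surrounded by channel $x-s(Z)$. Given $p\in\mathbb{R}^r$, add $p\cdot x$ to the potential of fiber $x$, and $p\cdot y$ to that of channel $y$. This adds the \emph{same} function $p\cdot s(Z)$ to the membrane potential of every fiber, at a cost of $\gamma|p|^2$ in the resistors.

The cells are indexed by a large integer $N$. The symbol $o(1)$ refers to $N\to\infty$, and the constants in $O(\cdot)$ do not depend on $N$. For each $N$, we first choose a cross-section and a system of pipes in rescaled coordinates. We write $C_*$ for constants that depend on these choices but not on $\delta$ or on any potential. We then choose $\delta\le1/N$ so small that
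\begin{equation}\label{delta}
C_*\sqrt\delta\le1/N
\end{equation}
for each of the finitely many such constants below. The insulation is chosen last.

\subsection{Cross-Section}

Let $\Xs=\{1,\dots,N\}^r$ and $K=N^r$. Choose congruent open squares $S_x$, $x\in\Xs$, with disjoint closures in $D$ and total area $K|S|=\pi-o(1)$. Slightly shrunken squares of a suitable grid will do. Put $|F|=|S|/(1+\kappa)$.

Let $\mathbf{e}_1,\dots,\mathbf{e}_r$ be the unit vectors of $\mathbb{Z}^r$. For each pair $(x,k)$ with $x,x+\ek\in\Xs$, choose a further open square $R_{x,k}$ of area $\rho$. We take $\rho$ so small that all the squares have disjoint closures in $D$ and
\begin{equation}\label{ell}
\ell:=\frac{\sigma^\ee\rho}{\gamma|F|}\le\frac1N.
\end{equation}
We count $1/\ell$ among the constants $C_*$, so that $\delta/\ell\to0$. The lines through the sides of all the squares cut $D$ into finitely many convex pieces. Let $P_0$ be the sum of their perimeters.

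Finally, choose congruent simple open polygons $F_x$ with $\overline{F_x}\subset S_x$, of area $|F|$ and perimeter
\begin{equation}\label{perim}
P\ge N^3(P_0+1).
\end{equation}
A comb with sufficiently many teeth has these properties. The set $E_x=S_x\setminus\overline{F_x}$ is a connected Lipschitz domain of area $\kappa|F|$.

\subsection{Fibers, Sleeves and Pipes}

Let $0=Z_0<Z_1<\dots<Z_{m+1}=1$, where $Z_1=\ell$, $Z_2=2\ell$, and $Z_3,\dots,Z_m$ are the jumps of $s$. The number $m$ does not depend on $N$. Let $s_j\in\mathbb{Z}^r$ be the value of $s$ on $(Z_j,Z_{j+1})$, so that $s_0=s_1=s_2=0$. Put $I_j=(Z_j+\delta,Z_{j+1}-\delta)$ for $0\le j\le m$. We introduce three kinds of prisms:
\begin{itemize}
\item the \emph{fibers} $(\delta,1-\delta)\times\delta F_x$, which are intracellular;
\item the \emph{sleeves} $I_j\times\delta E_x$, which are extracellular;
\item the \emph{resistors} $I_1\times\delta R_{x,k}$, which are extracellular.
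\end{itemize}
We give the sleeve $(x,j)$ the \emph{label} $x-s_j$.

In the slabs $|Z-Z_j|<\delta$, $1\le j\le m$, we join end faces of these prisms by extracellular \emph{pipes}, according to two rules:
\begin{itemize}
\item The right end of sleeve $(x,j-1)$ is joined to the left end of sleeve $(x',j)$ whenever they have the same label.
\item The left end of resistor $(x,k)$ is joined to the right end of sleeve $(x,0)$. Its right end is joined to the left end of sleeve $(x+\ek,2)$.
\end{itemize}
After magnification by $1/\delta$, the part of a slab outside the fibers is the connected open set $(-1,1)\times(D\setminus\bigcup\overline{F_x})$. Since we are in three dimensions, the required connections can be made by disjoint simple polygonal arcs in this set, which meet the end faces orthogonally at distinct interior points. The pipes are thin open polyhedral tubes about these arcs, continued a distance less than one into the two prisms they join. We take them so thin that their closures avoid each other, the closures of all other prisms, and the lateral boundary, and that removing them leaves the above set connected. The magnified picture does not depend on $\delta$.

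Let $U$ be the union of the sleeves, resistors and pipes. Define $\xi^\ee:\overline U\to\mathbb{R}^r$ as follows. On a sleeve, and on the pipes attached to it, $\xi^\ee$ is the label of the sleeve. On the resistor $(x,k)$,
\[
\xi^\ee=x+\chi(Z)\,\ek,
\]
where $\chi$ is $0$ for $Z\le Z_1+2\delta$, is $1$ for $Z\ge Z_2-2\delta$, and is linear in between. The two rules make these definitions consistent. The function $\xi^\ee$ is locally Lipschitz on the compact set $\overline U\subset T_\delta$, and hence Lipschitz. Extend it to a Lipschitz function with compact support in $T_\delta$ and $|\xi^\ee|=O(N)$. Choose also $\psi\in C_c^\infty(T_\delta)$ with $0\le\psi\le1$ and $\psi=1$ on $\overline U$.

\subsection{Insulation}

The model contains no insulating material, so we must build the walls between the channels out of the cell itself. Let $W$ be the complement in $T_\delta$ of the closures of $U$ and of the fibers. Over each $I_j$, it is a prism whose base is a disc with disjoint closed squares removed. It is also connected in each slab, and it contains the end regions $Z<\delta$ and $Z>1-\delta$. Consecutive parts meet along open pieces of planes, so $W$ is connected.

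Up to a null set, $W$ is a finite disjoint union of open convex sets whose total surface area is at most $P_0\delta+C_*\delta^2$. To see this, use the convex pieces of $D$ over each $I_j$, and cut each slab along the planes of the faces of the fibers and pipes. The two end regions are already convex.

In each of these convex sets choose a compactly contained convex polytope, which we call a \emph{brick}. We make the bricks so large that the remaining open set $W'\subset W$ satisfies
\begin{equation}\label{gap}
\int_{W'}\big(1+|\nabla\psi|^2+|\nabla\xi^\ee|^2\big)\,dV\le\delta^3.
\end{equation}
The fibers and bricks have disjoint closures. Hence there is a Lipschitz function $\xi^\ii:T_\delta\to\mathbb{R}^r$, with $|\xi^\ii|=O(N)$, that equals $x$ on fiber $x$ and vanishes on the bricks.

The set $W'$ is connected, and each brick and each fiber has a flat face on its boundary. We may therefore join all the bricks and fibers in a single chain by disjoint smooth arcs in $W'$ that meet these faces orthogonally. Thicken the arcs to \emph{necks}, so thin that their total surface area is at most $\delta^2$ and
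\begin{equation}\label{neck}
\int_{\rm necks}|\nabla\xi^\ii|^2\,dV\le\delta^3.
\end{equation}
The cell $\Omega^\ii$ is the interior of the union of the closed fibers, bricks and necks. It is a Lipschitz domain. Its closure is a chain of balls glued along boundary discs, and is therefore a ball. The extracellular space contains $U$, and the rest of it within $T_\delta$ lies in $W'$, up to a null set.

The part of $T_\delta$ outside the fibers and sleeves has volume at most $(\pi-K|S|)\delta^2+O(\delta^3)=o(\delta^2)$. Hence
\begin{equation}\label{vol}
|\Omega^\ii|=(1+o(1))K|F|\delta^2,\qquad K|F|\to\frac{\pi}{1+\kappa}.
\end{equation}
Let $\Gamma^*=\bigcup_{x,j}I_j\times\delta\,\partial F_x$ be the membrane between fibers and sleeves. Its area is $(1-O(\delta))KP\delta$, and the rest of the membrane has area at most $P_0\delta+C_*\delta^2$. By (\ref{delta}) and (\ref{perim}),
\begin{equation}\label{area}
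|\Gamma|=(1+o(1))KP\delta,\qquad\mu(\Gamma\setminus\Gamma^*)=O(N^{-3}).
\end{equation}
Conditions (C1)--(C3) follow. We verify (C4) in Section \ref{reduce}.

\section{Asymptotics of the Constructed Cells}

Fix $f\in C([0,1])$. The function $(1+\Li_N)^{-1}(f\circ Z)$ is the jump of a minimizer of
\[
\mathcal{Q}_N(\Phi)=\En(\Phi)+\norm{[\Phi]}^2-2\ip{f\circ Z}{[\Phi]}.
\]
We compare this functional with
\[
\mathcal{Q}(h,p)=\fa_c(h)+\gamma|p|^2+\norm{h+p\cdot s}^2-2\ip{f}{h+p\cdot s},
\]
which is coercive on $H^1(0,1)\times\mathbb{R}^r$. Let $(h_*,p_*)$ be its minimizer and $v_*=h_*+p_*\cdot s$. The Euler--Lagrange equations are
\[
\Li_ch_*=f-v_*,\qquad\gamma\,(p_*)_k=\ip{f-v_*}{s^k}.
\]
Thus $h_*\in C^1([0,1])$, $f-v_*\in\Hi_0$, and $\Pi v_*=\mathcal{K}_*(f-v_*)$. This means that
\begin{equation}\label{vstar}
v_*=(1+\Li_*)^{-1}f.
\end{equation}
The comparison below is valid in both environments, because the extracellular trial potential has compact support in $T_\delta$ and the lower bound uses only the fibers and $U$.

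\subsection{Trial Potentials}

Define $u,w$ from $h_*$ by (\ref{split}), and let
\[
\Psi^\ii=u(Z)+p_*\cdot\xi^\ii,\qquad\Psi^\ee=\psi\,w(Z)+p_*\cdot\xi^\ee.
\]
On the membrane between fiber $x$ and sleeve $(x,j)$,
\[
[\Psi]=u-w+p_*\cdot x-p_*\cdot(x-s_j)=v_*(Z).
\]
Elsewhere $[\Psi]=O(N)$. By (\ref{area}),
\begin{equation}\label{trialjump}
\norm{[\Psi]-v_*\circ Z}^2=O(1/N).
\end{equation}

By (\ref{vol}), the fibers and sleeves contribute $\fa_c(h_*)+o(1)$ to $\En(\Psi)$. There are at most $K$ resistors for each $k$. By (\ref{ell}) and (\ref{vol}), they contribute at most
\[
(1+o(1))\,\gamma\ell\sum_k\int_{I_1}\big((p_*)_k\chi'+w'\big)^2dZ
=(1+o(1))\,\gamma\ell\Big(\frac{|p_*|^2}{\ell-4\delta}+O(1)\Big),
\]
which tends to $\gamma|p_*|^2$. In the bricks and pipes, $\nabla\Psi$ is bounded and the volume is $o(\delta^2)$. The necks and the rest of $W'$ contribute $O(\delta)$, by (\ref{gap}) and (\ref{neck}). Together with (\ref{trialjump}) and (\ref{JZ}), this gives
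\begin{equation}\label{limsup}
\mathcal{Q}_N(\Psi)\le\min\mathcal{Q}+o(1).
\end{equation}

\subsection{Reduction to a Network of Cables}\label{reduce}

Now let $\Phi=\Phi_N$ be any potentials with $\En(\Phi)=O(1)$, so that $\int|\nabla\Phi|^2dV=O(\delta^2)$. Let $u_x(Z)$, $w_{x,j}(Z)$ and $q_{x,k}(Z)$ be the cross-sectional means of $\Phi$ in fiber $x$, sleeve $(x,j)$ and resistor $(x,k)$. Extend $u_x$ continuously by constants to $(0,1)$. By Jensen's inequality, (\ref{ell}) and (\ref{vol}),
\begin{equation}\label{jensen}
\frac1K\Big(g^\ii\sum_x\norm{u_x'}^2+g^\ee\sum_{x,j}\norm{w_{x,j}'}^2+\gamma\ell\sum_{x,k}\norm{q_{x,k}'}^2\Big)\le\En(\Phi)+o(1),
\end{equation}
where each norm is the $L^2$ norm on the interval of definition.

Consider a pipe together with the end portions, of length $\delta$, of the two prisms it joins. This is a connected set of fixed shape, scaled by $\delta$. By the Poincar\'e and trace inequalities, the means of $\Phi$ over the two end faces differ by at most
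\begin{equation}\label{junction}
C_*\delta^{-1/2}\Big(\int|\nabla\Phi|^2dV\Big)^{1/2}=O(1/N).
\end{equation}

Let $M=1+\max_j|s_j|_\infty$, and set
\[
\Xs_1=\{M+1,\dots,N-M\}^r,\qquad\Xs_2=\{2M+1,\dots,N-2M\}^r.
\]
A label $y\in\Xs_1$ is carried by a sleeve over every $I_j$, namely $(y+s_j,j)$. Define the potential $w_y\in H^1(0,1)$ of this channel by
\[
w_y(0)=c_y:=w_{y,0}(\delta),\qquad w_y'=w'_{y+s_j,j}\text{ on }I_j,\qquad w_y'=0\text{ elsewhere}.
\]
Applying (\ref{junction}) at most $m$ times, we find
\begin{equation}\label{glue}
w_y=w_{y+s_j,j}+O(1/N)\quad\text{on }I_j,
\end{equation}
uniformly in $y$ and $j$.

Put $D_kc_y=c_{y+\ek}-c_y$ if $y$ and $y+\ek$ both lie in $\Xs_1$, and $D_kc_y=0$ otherwise. In the first case, pass from $Z=0$ along channel $y$ to the resistor $(y,k)$, through the resistor, and back along channel $y+\ek$. By (\ref{junction}), (\ref{glue}) and the Cauchy--Schwarz inequality,
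\[
|D_kc_y|\le\sqrt\ell\,\norm{q_{y,k}'}+\sqrt{2\ell}\,\big(\norm{w_y'}+\norm{w_{y+\ek}'}\big)+O(1/N).
\]
By (\ref{jensen}) and $\ell\to0$, the last two terms tend to zero in mean square over $y$. Therefore
\begin{equation}\label{network}
\frac1K\sum_{y\in\Xs_1}\Big(g^\ii\norm{u_y'}^2+g^\ee\norm{w_y'}^2+\gamma\sum_k|D_kc_y|^2\Big)\le\En(\Phi)+o(1).
\end{equation}

We can now verify (C4) in the tube. A function that is linear in $Z$ on $(a,b)$ shows, by (C3), that each minimum is at most $g^k/(b-a)+o(1)$. Take a minimizer in one medium and set $\Phi=0$ in the other. If $k=\ii$, each $u_y$ rises by $1$ across $(a,b)$. If $k=\ee$, each $w_y'$ vanishes outside $(a,b)$, and $w_y(1)-w_y(0)=1+O(1/N)$ by (\ref{glue}). Since $|\Xs_1|/K\to1$, (\ref{network}) gives the matching lower bound.

\subsection{Averaging over the Lattice}

Write $\Av(b_x)=K^{-1}\sum_{x\in\Xs_2}b_x$. If $\tau\in\mathbb{Z}^r$ and $|\tau|_\infty\le M$, then $\Xs_2+\tau$ lies in $\Xs_1$ and differs from $\Xs_2$ in $O(K/N)$ points. By the Cauchy--Schwarz inequality,
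\begin{equation}\label{shift}
|\Av(b_{x+\tau})-\Av(b_x)|\le O(N^{-1/2})\Big(\frac1K\sum_{y\in\Xs_1}b_y^2\Big)^{1/2}.
\end{equation}
Define
\[
h=\Av(u_x-w_x),\qquad p_k=\Av(D_kc_x).
\]
For real numbers $\beta_1,\beta_2$ we have $G(\beta_1-\beta_2)^2\le g^\ii\beta_1^2+g^\ee\beta_2^2$. Hence (\ref{network}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{energy}
\fa_c(h)+\gamma|p|^2\le\En(\Phi)+o(1).
\end{equation}

We claim that, uniformly in $Z$,
\begin{equation}\label{claim}
\Av\big(u_x(Z)-w_{x-s(Z)}(Z)\big)=h(Z)+p\cdot s(Z)+O(N^{-1/2}).
\end{equation}
Write $w_y=c_y+\tilde w_y$, where $|\tilde w_y(Z)|\le\norm{w_y'}$. By (\ref{network}) and (\ref{shift}),
\[
\Av\big(\tilde w_x(Z)-\tilde w_{x-s_j}(Z)\big)=O(N^{-1/2}).
\]
Next, fix a shortest lattice path from $-s_j$ to $0$ and translate it by $x$. This expresses $c_x-c_{x-s_j}$ as a sum of terms $\pm D_kc_{x+\tau}$, with $\tau$ independent of $x$. For each $k$ there are $|s_j^k|$ such terms, and they carry the sign of $s_j^k$. By (\ref{network}) and (\ref{shift}) again,
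\[
\Av(c_x-c_{x-s_j})=p\cdot s_j+O(N^{-1/2}).
\]
Adding the two estimates to the definition of $h$ proves (\ref{claim}).

Assume now that $\norm{[\Phi]}=O(1)$ as well. For $Z\in I=\bigcup_jI_j$, let $v_x(Z)$ be the mean of $[\Phi]$ over the curve $\{Z\}\times\delta\,\partial F_x$, and let $\hat v=\Av(v_x)$. The two dimensional trace and Poincar\'e inequalities on $F_x$ and $E_x$ give
\[
\int_{I_j}|v_x-(u_x-w_{x,j})|^2dZ\le C_*\int|\nabla\Phi|^2dV=o(1),
\]
uniformly in $x$. For $x\in\Xs_2$, (\ref{glue}) says that $w_{x,j}=w_{x-s_j}+O(1/N)$ on $I_j$. Thus (\ref{claim}) yields
\begin{equation}\label{vhat}
\norm{\hat v-(h+p\cdot s)}_{L^2(I)}\to0.
\end{equation}
The part of $\Gamma^*$ that belongs to fibers $x\in\Xs_2$ has $\mu$-measure $1-o(1)$. By (\ref{area}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{mass}
\int_I\hat v^2\,dZ\le\norm{[\Phi]}^2+o(1),\qquad\int_I f\hat v\,dZ=\ip{f\circ Z}{[\Phi]}+o(1).
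\end{equation}
The function $h+p\cdot s$ is therefore bounded in $L^2(I)$. By (\ref{energy}) it is then uniformly bounded, so the set $(0,1)\setminus I$ makes a vanishing contribution to its integrals. Combining (\ref{energy}), (\ref{vhat}) and (\ref{mass}), we obtain
\begin{equation}\label{liminf}
\mathcal{Q}_N(\Phi)\ge\mathcal{Q}(h,p)-o(1)\ge\min\mathcal{Q}-o(1).
\end{equation}

\begin{proof}[Proof of Proposition \ref{key}]
We have verified (C1)--(C4). Let $\Phi$ minimize $\mathcal{Q}_N$. Since $\mathcal{Q}_N(\Phi)\le0$, both $\En(\Phi)$ and $\norm{[\Phi]}$ are bounded, and (\ref{liminf}) applies. As $\mathcal{Q}_N$ is quadratic, (\ref{limsup}) and (\ref{liminf}) give
\[
\En(\Psi-\Phi)+\norm{[\Psi]-[\Phi]}^2=\mathcal{Q}_N(\Psi)-\mathcal{Q}_N(\Phi)\to0.
\]
With (\ref{trialjump}), (\ref{vstar}) and (\ref{JZ}), this proves (\ref{conv}) for continuous $f$. The cells do not depend on $f$, and the operators in (\ref{conv}) are contractions. Hence (\ref{conv}) holds for all $f\in\Hi$.
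\end{proof}

\section{Classification of the Limits}

\subsection{Limits without Memory}

Call an operator \emph{attainable} if it is the limit of a cable-like sequence. By monotonicity, (C2)--(C4) need only be checked for rational $a,b$. Likewise, (\ref{conv}) need only be checked on a countable dense set. A diagonal argument therefore shows that a strong resolvent limit of attainable operators is attainable.

\begin{proof}[Proof of Theorem \ref{main}]
Necessity was proved in Section \ref{upper}. Let $0\le\Li\le\Li_c$, and consider first the tube. We have $\Li1=0$, so $\Hi_0$ reduces $\Li$. For $0<\epsilon<1$, put
\[
\Li_\epsilon=(1-\epsilon)\Li+\epsilon G\pi^2\,\Pi.
\]
By the spectral theorem, $\Li_\epsilon$ converges to $\Li$ in the strong resolvent sense as $\epsilon\to0$. It thus suffices to attain $\Li_\epsilon$.

On $\Hi_0$ we have $\epsilon G\pi^2\le\Li_\epsilon\le\Li_c$. Inversion reverses the order of positive forms, so
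\[
\mathcal{R}=\Li_\epsilon^{-1}-\mathcal{K}_c
\]
is a bounded nonnegative operator on $\Hi_0$. Let $\Pi_\nu$ be the orthogonal projection onto the functions in $\Hi_0$ that are constant on dyadic intervals of length $2^{-\nu}$. Then $\Pi_\nu\mathcal{R}\Pi_\nu\to\mathcal{R}$ strongly. Diagonalizing, we may write
\[
\Pi_\nu\mathcal{R}\Pi_\nu=\sum_{k=1}^r\ip{\cdot}{b_k}\,b_k
\]
with step functions $b_k\in\Hi_0$. Let $s^k=\lfloor\sqrt\gamma\,b_k\rfloor$. As $\gamma\to\infty$, $\gamma^{-1/2}\Pi s^k\to b_k$ uniformly. Hence some sequence of operators of the form (\ref{Kstar}) converges strongly to $\mathcal{K}_c+\mathcal{R}=\Li_\epsilon^{-1}$.

On $\Hi_0$ we have $(1+\Li_*)^{-1}=1-(1+\mathcal{K}_*)^{-1}$, and the operators $(1+\mathcal{K}_*)^{-1}$ are contractions. The corresponding $\Li_*$ therefore converge to $\Li_\epsilon$ in the strong resolvent sense. They are attainable by Proposition \ref{key}, and so is $\Li_\epsilon$.

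For the bath, let $G_\kappa$ be the value of $G$ for the tube with ratio $\kappa$. A sequence that is cable-like in such a tube is cable-like in the bath. By the second assertion of Proposition \ref{key}, the argument just given shows that $(G_\kappa/\sigma^\ii)\Li$ is attainable in the bath. Since $G_\kappa\to\sigma^\ii$ as $\kappa\to\infty$, so is $\Li$.
\end{proof}

\subsection{Limits with Memory}

We use Naimark's dilation theorem \cite{Paulsen}: a measure on $[0,\infty)$ with values in the nonnegative operators on $\Hi$, whose total mass is the identity, is the compression to $\Hi$ of the spectral measure of a nonnegative self-adjoint operator on a separable Hilbert space $\tilde\Hi\supset\Hi$.

\begin{proof}[Proof of Theorem \ref{memory}]
The maps $\varphi\mapsto J_n^*\varphi(\Li_n)J_n$ on $C([0,\infty])$ are linear, positive and unital. By separability, a subsequence converges in the weak operator topology for every $\varphi$. By the Riesz representation theorem, the limit is $\int\varphi\,d\mathcal{M}$ for a nonnegative operator valued measure $\mathcal{M}$ on $[0,\infty]$ whose total mass is the identity. As in (\ref{trunc}),
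\[
\int\varphi_k(\lambda)\,\ip{\mathcal{M}(d\lambda)h}{h}\le\fa_c(h)\quad\text{for all $k$ and all }h\in H^1(0,1).
\]
Letting $k\to\infty$ gives (\ref{moment}) and $\mathcal{M}(\{\infty\})=0$. Taking $\varphi(\lambda)=e^{-t\lambda}$ proves the first assertion and the necessity of the representation.

Conversely, let $\mathcal{M}$ be given, and let $\tilde\Li$ on $\tilde\Hi$ be its dilation. We shall store the extra degrees of freedom in rapidly oscillating functions of $Z$, on which the constraint $\Li\le\Li_c$ is weak. For $0<\epsilon<1$, let
\[
\mathcal{B}=(1-\epsilon)\min(\tilde\Li,1/\epsilon).
\]
Then $\norm{\mathcal{B}}\le1/\epsilon$, and $\ip{\mathcal{B}h}{h}\le(1-\epsilon)\fa_c(h)$ for $h\in H^1(0,1)$ by (\ref{moment}). Choose $\nu$ with $G\pi^2\nu^2\ge\epsilon^{-2}$, and let $\mathcal{C}_\nu$ be the span of $\cos(\pi jZ)$, $0\le j\le\nu$. The orthogonal complements of $\mathcal{C}_\nu$ in $\Hi$ and in $\tilde\Hi$ are separable and infinite dimensional. Hence there is a unitary map $V:\Hi\to\tilde\Hi$ that fixes every element of $\mathcal{C}_\nu$. Set $\Li^\epsilon=V^*\mathcal{B}V$.

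Write $h\in H^1(0,1)$ as $h_1+h_2$, with $h_1\in\mathcal{C}_\nu$ and $h_2\perp\mathcal{C}_\nu$. By convexity,
\[
\ip{\Li^\epsilon h}{h}\le\frac{\ip{\mathcal{B}h_1}{h_1}}{1-\epsilon}+\frac{\norm{\mathcal{B}}\norm{h_2}^2}{\epsilon}
\le\fa_c(h_1)+\fa_c(h_2)=\fa_c(h).
\]
Thus $\Li^\epsilon$ is attainable by Theorem \ref{main}. For $f_1,f_2\in\mathcal{C}_\nu$ we have $\ip{\varphi(\Li^\epsilon)f_1}{f_2}=\ip{\varphi(\mathcal{B})f_1}{f_2}$. As $\epsilon\to0$, we have $\nu\to\infty$ and $\varphi(\mathcal{B})\to\varphi(\tilde\Li)$ strongly. Therefore $\varphi(\Li^\epsilon)\to\int\varphi\,d\mathcal{M}$ weakly for every $\varphi\in C([0,\infty])$. By (\ref{calc}) and a diagonal argument over countable dense sets of $\varphi,f_1,f_2$, there is a cable-like sequence with $J_n^*\varphi(\Li_n)J_n\to\int\varphi\,d\mathcal{M}$ weakly for all such $\varphi$.
\end{proof}

\section{Validity of the Standard Cable Model}

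The one-sided bound of Lemma \ref{ub} is what allows the cable model to be recognized from eigenvalues alone.

\begin{proof}[Proof of Theorem \ref{valid}]
Put $\lambda_j=G\pi^2j^2$. If the difference of the two compact operators tends to zero in norm, the min-max principle gives $\lambda_j^n\to\lambda_j$.

Conversely, suppose that $\lambda_j^n\to\lambda_j$ for every $j$. Let $\phi_j$ be the normalized cosines, and let $\phi_j^n$ be orthonormal eigenfunctions of $\Li_n$. We show by induction that, with suitable signs, $\norm{\phi_j^n-J_n\phi_j}\to0$.

Assume this for all indices less than $j$. By (\ref{JZ}), $\phi_j\circ Z$ has norm $1+o(1)$, and its components along $\phi_i^n$, $i<j$, tend to zero. Let $\epsilon_n$ be the norm of its projection onto the closed span of the $\phi_i^n$ with $i>j$. By Lemma \ref{ub},
\[
\lambda_j+o(1)\ge\fa_n(\phi_j\circ Z)\ge\lambda_j^n(1-o(1))+(\lambda_{j+1}^n-\lambda_j^n)\,\epsilon_n^2.
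\]
Since $\lambda_{j+1}>\lambda_j$, we conclude that $\epsilon_n\to0$. This completes the induction.

It follows that, for each $\nu$, the terms $j<\nu$ in the spectral expansions of $(1+\Li_n)^{-1}$ and $J_n(1+\Li_c)^{-1}J_n^*$ differ by $o(1)$ in norm. The two remainders have norm $(1+\lambda_\nu)^{-1}+o(1)$. Letting $\nu\to\infty$ finishes the proof.
\end{proof}

\section{Conclusion}

We have determined the possible outcomes of the last step in the hierarchy of \cite{Mori} for thin cells with uniform cable parameters. A nonnegative self-adjoint operator arises as a strong resolvent limit exactly when it is dominated by the cable operator. The general passive limit is described by the same bound on the first moment of an operator valued measure. Locality and the maximum principle, on which much of the intuition of cable theory depends, do not follow from thinness and the cable parameters.

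This is consistent with the derivation in \cite{Mori}. There, each medium is well connected within a cross-section, so each potential is constant on it to leading order. In our cells the membrane potential is asymptotically constant on cross-sections, but the two potentials of which it is the difference are not.

We have taken the 3D-cable model as given. A physical cell of the kind constructed here would need gaps wider than the Debye length, and we do not claim that living cells realize the extreme examples. Our dynamical results concern bounded time intervals and data that do not distinguish between the fibers of a cross-section. Two questions remain open. Our cells have $\alpha/\delta\to0$, and we do not know which limits survive when this ratio is bounded below. We also have not classified the operators, other than the cable operator, that can be attained in the norm resolvent sense.

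\section*{Appendix: Proof of Theorem \ref{dyn}}

This is the usual Trotter--Kato argument \cite{Trotter}. The Lipschitz hypothesis gives unique mild solutions on $[0,T]$. Let
\[
\mathcal{D}_n(t)=e^{-t\Li_n}J_n-J_ne^{-t\Li}.
\]
The functions $e^{-t\lambda}/(1+\lambda)$, $0\le t\le T$, form a compact subset of $C([0,\infty])$. By (\ref{conv}) and (\ref{calc}), $\sup_{t\le T}\norm{\mathcal{D}_n(t)f}\to0$ for $f$ in the range of $(1+\Li)^{-1}$. Since this range is dense and $\norm{\mathcal{D}_n(t)}\le2$, the same holds for every $f\in\Hi$.

Because $J_n$ is a composition operator, $J_nI_{\rm ion}(v,\eta)=I_{\rm ion}(J_nv,J_n\eta)$, and likewise for $\Theta$. Let $d_n(t)=\norm{v_n-J_nv}+\norm{\eta_n-J_n\eta}$. Subtracting the Duhamel formulas gives
\[
d_n(t)\le\epsilon_n+C\int_0^td_n(t')\,dt',
\]
where $C$ depends only on the Lipschitz constants. Here $\epsilon_n$ is the sum of the errors in the data and of
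\[
\sup_{t\le T}\norm{\mathcal{D}_n(t)v(0)}+\int_0^T\sup_{t\le T}\norm{\mathcal{D}_n(t)\big(I_{\rm stim}-I_{\rm ion}(v,\eta)\big)(t')}\,dt'.
\]
By dominated convergence, $\epsilon_n\to0$. Gronwall's inequality completes the proof. \qed

\end{document}
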